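# A Speed-Ratio Limit for the Kreisselmeier Flux Observer of the IPMSM: Counterexamples and a Sharp Constant for Small Anisotropy and Slow Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Ortega, Choi and Nam [12] proposed a flux observer for the interior permanent magnet synchronous motor. They stated that, under persistent excitation, it converges globally and exponentially for every adaptation gain, provided its pre-filter is slow enough. We determine how far this holds when the rotor never stops, so that the flux is observable. Let $\kappa$ bound the anisotropy flux relative to the magnet flux, and let $\rho$ bound the ratio of the highest to the lowest speed. In the limit of small $\kappa$ and a small dead zone in the observer, the statement is true if $\rho\kappa^{5/2}$ is below $5\sqrt6\,\pi/2$, and false if it is above. In the counterexample, the estimated angle stays in a half circle while the rotor turns forever. For periodic motions and slow filters, the same threshold holds uniformly in the gain. We also give an explicit sufficient condition valid for all gains, and a constant-speed motion with $\kappa<0.95$ on which the observer with slow filters is locally unstable.

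## 1 Introduction

A sensorless drive must infer the rotor angle from the stator voltages and currents. For the surface-mounted permanent magnet motor this task is well understood. The gradient flux observer of [9] was made global in [8] and extended to an unknown magnet flux in [2]. The essential requirement of these designs is that the rotor keeps turning. The interior permanent magnet synchronous motor (IPMSM) is harder, because its inductance depends on the angle. For it, a global design is reported in [7] and a locally convergent adaptive one in [11].

Another route, going back to [3], filters the flux–current relation to obtain a linear regression with an angle-dependent perturbation. In [10] the perturbation is replaced by its certainty-equivalent estimate. The resulting gradient observer is stated to be globally exponentially stable if the regressor is persistently exciting and both the gain $\gamma$ and the pre-filter bandwidth $\alpha$ are small. In [12] the gradient is replaced by Kreisselmeier's regression extension (KRE) [5], and the same conclusion is stated for *every* $\gamma$, provided $\alpha$ is small enough. The later algebraic observers of [13] also use the KRE, but they start from unperturbed regressions. We know of no further stability analysis of the observers in [10,12], whose statements we take from the arXiv versions.

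Both proofs let $\alpha$ tend to zero while holding the excitation level fixed. However, the regressor is itself proportional to $\alpha$, so the stabilizing term shrinks as fast as the perturbation. At standstill with signal injection no global result can be expected, owing to the classical ambiguity of the magnet polarity [4]. The case that matters is a turning rotor, where there is no such ambiguity.

We show that convergence then depends on how *unevenly* the rotor turns. Let $\kappa<1$ bound the normalized anisotropy $|L_0i|/\psi_m$, let $\rho$ bound the ratio of the extreme speeds, and define
$$K_*:=\frac{5\sqrt6\,\pi}{2}\approx19.24 .$$
Fix $K$ and put $\rho=K\kappa^{-5/2}$. When $\kappa$ and the dead zone of the observer are small enough, depending on $K$, the following holds.

- If $K>K_*$, the statements of [10,12] fail on a smooth periodic motion that satisfies all their assumptions. Every fixed choice of gain and bandwidths fails once this motion is run fast enough (Proposition 1).
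- If $K<K_*$, the statement of [12] is true on every admissible motion. On periodic motions with slow filters it holds uniformly in $\gamma$ (Proposition 3).

Two non-asymptotic results complete the picture. Proposition 2 is an explicit condition, with the same exponent $5/2$, that guarantees convergence for all gains. Proposition 4 shows that, for large anisotropy and slow filters, even a constant speed does not ensure local stability.

That pseudo-linear regression schemes may fail to converge has been known since [6], and their study by averaging is standard [1]. We use these ideas together with the invariant manifold of [12]. The new ingredient is the solution of an extremal problem for a covariance over all rotor motions and currents (Lemma 4), together with a motion that attains the extremum asymptotically.

| Nomenclature | |
|---|---|
| $v,i,\lambda,x\in\mathbb R^2$ | Stator voltage, current, flux, and active flux |
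| $\theta$, $c$ | Rotor angle, and $c=\mathrm{col}(\cos\theta,\sin\theta)$ |
| $R$, $\psi_m$ | Stator resistance and magnet flux |
| $L_d,L_q,L_0$ | Inductances, and $L_0=L_d-L_q\ne0$ |
| $p$, $F_\beta$ | $d/dt$, and the filter $\beta/(p+\beta)$ with zero initial state |
| $\langle\cdot\rangle$, $\mathrm{Cov}$, $\mathrm{Var}$ | Mean, covariance and variance |
| $\mathbf e_1$ | $\mathrm{col}(1,0)$ |

## 2 Motor Model and Problem Formulation

In the stationary frame, the electrical model of [10,12] is
$$\dot\lambda=v-Ri,\qquad x:=\lambda-L_qi=(\psi_m+L_0i^\top c)\,c. \tag{1}$$
A solution of (1) with bounded $v$ and continuously differentiable $\theta$ is called a *motion*. It is *periodic* if $(c,i)$ is periodic. As in [10,12], no mechanical model is imposed.

Let $H_2=\alpha/(p+\alpha)$, with arbitrary initial states, and realize $H_1=\alpha p/(p+\alpha)$ as $\alpha(1-H_2)$. The observer uses the signals
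$$
\begin{aligned}
\Omega_1&=H_2[v-Ri-L_qpi],\qquad \Omega_2=\Omega_1-L_0H_1[i],\qquad \Phi=\Omega_1+\Omega_2,\\
y&=L_0H_2[i]^\top\Omega_1+\tfrac1\alpha|\Omega_1|^2+\tfrac1\alpha H_2[\Omega_2^\top\Omega_1],\\
e&=\Phi^\top\hat x-\psi_mL_0H_1[i^\top\sigma(\hat x)]-y .
\end{aligned}
$$
Here $\sigma(\hat x)=\hat x/|\hat x|$ outside the *dead zone* $|\hat x|<\epsilon\psi_m$, and $\sigma=0$ inside it. The observer of [12] is
$$
\begin{aligned}
\dot{\hat\lambda}&=v-Ri+E,\qquad \hat x=\hat\lambda-L_qi,\qquad E=-\gamma Y,\\
\dot Q&=-a(Q-\Phi\Phi^\top),\qquad \dot Y=-a(Y-\Phi e)+QE,
\end{aligned} \tag{2}
$$
with $Q(0)=0$, $Y(0)=0$ and $\hat\theta=\mathrm{atan2}(\hat x_2,\hat x_1)$. The gradient observer of [10] has $E=-\gamma\Phi e$. We include it as the case $a=\infty$, with $F_\infty=1$. Solutions are understood in Filippov's sense, so $|\sigma|\le1$ always.

We say that the observer *converges globally* on a motion if $\hat x-x\to0$ exponentially for every $\hat\lambda(0)$ and all initial states of the pre-filters. The angle error then also vanishes exponentially. Proposition 1 of [12] asserts the following property whenever $\Phi$ is persistently exciting, the signals are bounded, $|x|$ is bounded away from zero and $|L_0i|<\psi_m$:

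> **(P)** For all $\gamma,a>0$, the observer (2) converges globally for all sufficiently small $\alpha$.

**Problem.** For a rotor that never stops, find the speed ratios and anisotropies that guarantee (P). □

## 3 Assumptions and Preliminary Results

**Assumption 1** (*Rotation*). $0<\omega_0\le\dot\theta\le\rho\,\omega_0$.

**Assumption 2** (*Anisotropy*). $|L_0i|\le\kappa\psi_m$, with $0<\kappa<1$.

The set of motions satisfying both is denoted $\mathcal M(\kappa,\rho,\omega_0)$. We work with the normalized variables
$$
\begin{gathered}
u=\frac{L_0i}{\psi_m},\qquad r=1+u^\top c,\qquad z=\frac{\hat x-x}{\psi_m},\qquad g=\gamma\alpha^2\psi_m^2,\\
m=2rc-u=2c+Su,\qquad f=u^\top(\sigma-c),
\end{gathered}
$$
where $S=2cc^\top-I_2$ is a reflection. Thus $\hat x=\psi_m(rc+z)$, $|m|\le3$ and $|f|\le2\kappa$. Moreover,
$$\epsilon\le\frac{1-\kappa}2\quad\Longrightarrow\quad|\sigma-c|\le\frac{2|z|}{1-\kappa}. \tag{3}$$
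Outside the dead zone this follows from $\big|\hat x/|\hat x|-x/|x|\big|\le2|\hat x-x|/|x|$. Inside it, $|\sigma-c|=1$ and $|z|\ge(1-\kappa)/2$. The boundary follows by convexity.

**Lemma 1.** The estimation error satisfies
$$\dot z=-g\,(Q_az-\zeta_a),\qquad Q_\beta:=F_\beta[\phi\phi^\top],\qquad \zeta_\beta:=F_\beta[\phi(f-\bar f)], \tag{4}$$
where $\phi=m-\bar m$, $\dot{\bar m}=\alpha(m-\bar m)$ and $\dot{\bar f}=\alpha(f-\bar f)$. The values $\bar m(0)$ and $\bar f(0)$ do not depend on $\hat\lambda(0)$.

**Proof.** Put $w_1=rc$ and $w_2=rc-u$. Then $\Omega_j=\alpha\psi_m(w_j-\bar w_j)$ and $L_0H_2[i]=\psi_m(\bar w_1-\bar w_2)$, for signals obeying $\dot{\bar w}_j=\alpha(w_j-\bar w_j)$. With $\bar m=\bar w_1+\bar w_2$ we get $\Phi=\alpha\psi_m\phi$ and
$$\Phi^\top x-y=\alpha\psi_m^2(w_1^\top w_2-n),\qquad n:=\bar w_1^\top\bar w_2+H_2[(w_1-\bar w_1)^\top(w_2-\bar w_2)].$$
Differentiation gives $\dot n=\alpha(w_1^\top w_2-n)$, and $w_1^\top w_2=1+u^\top c$. Hence
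$$e=\alpha\psi_m^2(\phi^\top z-f+\bar f),\qquad \bar f:=H_2[u^\top\sigma]-n+1 .$$
Finally, (2) gives $Y-Q\tilde x=F_a[\Phi(e-\Phi^\top\tilde x)]$ for $\tilde x=\hat x-x$. This is the invariant manifold of [12], and it yields (4). □

Since $|f|\le2\kappa$, solutions exist for all time. After a settling time independent of $\hat\lambda(0)$, the signals $\bar m,\bar f,Q_\beta,\zeta_\beta$ are bounded by an absolute constant. Notice that $\alpha^2$ multiplies *both* terms of (4). Letting $\alpha\to0$ with $\gamma$ fixed therefore slows the adaptation without weakening the perturbation.

**Remark 1.** Assumptions 1 and 2 have two consequences.

**(i)** The hypotheses of [10,12] hold for every $\alpha$. Only excitation needs an argument. Let $|b|=1$. During each turn, $b^\top m$ is above $1/2$ and below $-1/2$ for durations bounded away from zero. Meanwhile $b^\top\bar m$ changes by at most $\alpha\int|b^\top\phi|$. This integral is therefore bounded away from zero.

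**(ii)** The flux is observable. Two motions with the same $(v,i)$ have active fluxes differing by a constant vector. If this vector were nonzero, $c$ would at some time point along it. Both fluxes would then have the same direction and, by (1), the same length, which is a contradiction.

We now interpret (4) in terms of covariances. Extend $m$ and $f$ to negative times by the constants $\bar m(0)$ and $\bar f(0)$. Let $\langle\cdot\rangle^\beta_t$ and $\mathrm{Cov}^\beta_t$ refer to the probability weight $\beta e^{-\beta(t-s)}ds$ on $(-\infty,t]$. Call a random angle *$\varrho$-spread* if it has a density $\varpi$ on the circle with $\sup\varpi\le\varrho\inf\varpi$.

**Lemma 2.**

**(i)** $Q_\alpha=\mathrm{Cov}^\alpha_t(m,m)$ and $\zeta_\alpha=\mathrm{Cov}^\alpha_t(m,f)$.

**(ii)** If the weight $\beta e^{-\beta(t-s)}ds$ is conditioned on an interval of whole turns, then $\theta$ is $\rho e^{2\pi\beta/\omega_0}$-spread.

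**(iii)** For finite $\beta\le a$, the variable $\chi:=z+\frac g\beta(Q_\beta z-\zeta_\beta)-\frac ga(Q_az-\zeta_a)$ satisfies
$$\dot\chi=-g(Q_\beta z-\zeta_\beta)+g\Big(\frac{Q_\beta}\beta-\frac{Q_a}a\Big)\dot z. \tag{5}$$

**Proof.** For signals that are constant on $t<0$, differentiation gives
$$\mathrm{Cov}^\beta_t(A,B)=F_\beta\big[(A-\langle A\rangle^\beta_t)(B-\langle B\rangle^\beta_t)\big], \tag{6}$$
which proves (i). A turn lasts at most $2\pi/\omega_0$ and contributes the density $\beta e^{-\beta(t-s)}/\dot\theta(s)$, which proves (ii). Claim (iii) follows from $p(Q_\beta/\beta-Q_a/a)=Q_a-Q_\beta$ and the same identity for $\zeta$. □

For a $T$-periodic motion, let $\langle\cdot\rangle$ denote the mean over a period. Put $m^\circ=m-\langle m\rangle$ and $\Sigma=\langle m^\circ m^{\circ\top}\rangle$.

**Lemma 3.** Let the motion and a bounded signal $h$ be $T$-periodic. After a time independent of $\hat\lambda(0)$, and with an absolute constant $C$,
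$$|F_\beta[h]-\langle h\rangle|\le C\beta T\|h\|_\infty,\qquad |Q_\beta-\Sigma|+|\zeta_\beta-F_\beta[m^\circ f]|\le C(\alpha+\beta)T .$$

**Proof.** Write $h-\langle h\rangle=\dot N$ with $|N|\le2T\|h\|_\infty$. Up to a decaying term, $F_\beta[\dot N]=\beta(N-F_\beta[N])$, which gives the first bound. It follows that $\phi=m^\circ+O(\alpha T)$, and hence the bound on $Q_\beta$. For $\zeta_\beta$ it remains to estimate $F_\beta[m^\circ\bar f]$. Write $m^\circ=\dot N$ and use $m^\circ\bar f=p(N\bar f)-\alpha N(f-\bar f)$ in the same way. □

We shall also need a bound on level sets. Since $|\cos s-\cos s'|\ge2(s-s')^2/\pi^2$ on $[0,\pi]$, every unit vector $b$ and every $A_0\in\mathbb R$ satisfy
$$\mathrm{length}\{\theta:\ |2b^\top c-A_0|\le h\}\le\pi\sqrt{2h}. \tag{7}$$

The next lemma is the source of the constant $K_*$.

**Lemma 4.** For each $K<K_*$ there is $\eta\in(0,1/5]$ with the following property. Let $\kappa,\epsilon\le\eta$. Let $(\theta,u,\sigma)$ be random, with $\theta$ being $K\kappa^{-5/2}$-spread, $|u|\le\kappa$ and $|\sigma|\le1$. Fix a unit vector $b$ and $D>0$, and put $A=b^\top m$. Then
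$$\mathrm{Cov}(A,\,A-f/D)\ge\eta\,\kappa^{5/2} \tag{8}$$
in each of the following cases:

**(a)** $\sigma=\sigma(\psi_m(rc+z'))$ for a random $z'$ with $|z'-Db|\le\eta D$;

**(b)** $\langle A\rangle\le0$ and $D\ge1-\eta$.

**Proof.** Suppose not, and take counterexamples with $\eta\to0$. Along a subsequence, the case is the same throughout, $\langle A\rangle\to A_\infty\in[-2,2]$ and $D\to D_\infty\in[0,\infty]$.

Put $P=2b^\top c-\langle A\rangle$ and $w=(\sigma-c)/D$. In both cases $|w|\le3$, using (3) in case (a). The covariance in (8) is the mean of
$$G=(P+u^\top Sb)\,(P+u^\top Sb-u^\top w)\ \ge\ -\tfrac14\kappa^2|w|^2. \tag{9}$$
Outside $\mathcal A=\{\theta:|P|<4\kappa\}$ we have $G\ge(|P|-4\kappa)^2$. Suppose that $G\ge-\kappa^2\Gamma(\theta)$ on $\mathcal A$ for a deterministic $\Gamma\ge0$. With $\varpi_0=\inf\varpi$, it follows that
$$\frac{\langle G\rangle}{\varpi_0}\ge4\pi+2\pi A_\infty^2-KJ+o(1),\qquad J:=\kappa^{-1/2}\int_{\mathcal A}\Gamma\,d\theta. \tag{10}$$
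Since $\varpi_0\ge\kappa^{5/2}/(2\pi K)$, we obtain a contradiction once the right-hand side has a positive lower limit.

*Case $|A_\infty|<2$.* The set $\mathcal A$ has length $O(\kappa)$, and $\Gamma=9/4$ is admissible. Hence $J\to0$.

*Case $A_\infty=2$.* We are in case (a), and $c-b\to0$ uniformly on $\mathcal A$. There $rc+z'=(r+D)c+o(D)$, so $w\to0$. By (7) and (9), again $J\to0$.

*Case $A_\infty=-2$.* Now $c+b\to0$ and $Sb+c\to0$ uniformly on $\mathcal A$. Let $\vartheta$ be the signed angle from $-b$ to $c$, and put $\tau=2\sin(\vartheta/2)/\sqrt\kappa$. Then $\xi:=P/\kappa=\tau^2-\xi_0$ for a constant $\xi_0$, and $d\theta=(1+o(1))\sqrt\kappa\,d\tau$ on $\mathcal A$. With $\nu=u/\kappa$,
$$G/\kappa^2=(\xi-\nu^\top c)\,\big(\xi-\nu^\top(c+w)\big)+o(1)\quad\text{on }\mathcal A. \tag{11}$$
Each set $\{\tau:|\xi|\le h\}$ has length at most $2\sqrt{2h}$. We show that one can take
$$J\le\frac{4\sqrt6}5+o(1)=\frac{12\pi}{K_*}+o(1),$$
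which makes (10) at least $12\pi(1-K/K_*)+o(1)$ and finishes the proof.

Suppose first that $D_\infty\ge1$. Then $c+w=(1-1/D)c+\sigma/D$ has norm at most $1+o(1)$. For $\nu_1,\nu_2\in[-1,1]$ we have $(\xi-\nu_1)(\xi-\nu_2)\ge-(1-\xi^2)_+$. Therefore $J\le I(\xi_0)+o(1)$, where
$$I(\xi_0)=\int_{\mathbb R}\big(1-(\tau^2-\xi_0)^2\big)_+d\tau=
\begin{cases}
0,&\xi_0\le-1,\\
\frac8{15}(1+\xi_0)^{3/2}(3-2\xi_0),&|\xi_0|\le1,\\
\int_{-1}^1(1-\xi^2)(\xi+\xi_0)^{-1/2}d\xi,&\xi_0\ge1 .
\end{cases}$$
The last branch is decreasing, and the maximum is $I(1/2)=4\sqrt6/5$.

Suppose next that $D_\infty<1$. We are in case (a), and eventually $|z'|<r-\epsilon$. So $\sigma$ is a unit vector at an acute angle $\varphi$ from $c$, with $\sin\varphi\le|z'|/r$. As $|\sigma-c|\le\sqrt2\sin\varphi$, we get $|w|^2\le2+o(1)$. As $c^\top w\le0$, we also get $|c+w|^2\le3+o(1)$. By (9) and (11), we may take $\Gamma=\frac12+o(1)$ where $|\xi|\le\sqrt3$, and $\Gamma=o(1)$ elsewhere. Thus $J\le12^{1/4}+o(1)$, and $12^{1/4}<4\sqrt6/5$. □

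## 4 Main Results

### 4.1 Failure above the threshold

**Proposition 1.** Let $K>K_*$, and fix $\epsilon_0>0$ with
$$1+\epsilon_0<D_K:=\frac{25K}{9K+16K_*}.$$
For all sufficiently small $\kappa$ and every $\omega_0>0$, there is a smooth periodic motion in $\mathcal M(\kappa,K\kappa^{-5/2},\omega_0)$ with the following property. Let $\epsilon\le\epsilon_0$, $\gamma>0$ and $a\in(0,\infty]$, and suppose that
$$\alpha\le\kappa^6\omega_0,\qquad\min\{a,\ \gamma\alpha^2\psi_m^2\}\le\kappa^6\omega_0. \tag{12}$$
Then, for any initial states of the pre-filters, there is a nonempty open set of values $\hat\lambda(0)$ from which
$$\hat x_1(t)<-\epsilon_0\psi_m\quad\text{and}\quad|\hat x(t)-x(t)|>\psi_m\qquad\text{for all large }t .$$
In particular, (P) fails on this motion.

**Proof.** *The motion.* Put $\rho=K\kappa^{-5/2}$ and $\theta_0=\sqrt{3\kappa/2}$. For $\theta\in[-\pi,\pi]$ modulo $2\pi$, let
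$$\dot\theta=\begin{cases}\omega_0,&|\theta|\le\theta_0,\\ \rho\,\omega_0,&\text{otherwise,}\end{cases}\qquad
u=\kappa\,\nu(\theta)\,c,\qquad
\nu=\begin{cases}-1,&|\theta|\le\theta_0/2,\\ +1,&\text{otherwise.}\end{cases}$$
Smooth both profiles on a set of angles of length $\kappa^4$, keeping them even and within the same bounds. This changes the means below by $O(\kappa^3)$. Define $i$, $\lambda$ and $v$ from (1). For small $\kappa$ the period satisfies $T\le1/\omega_0$.

*Its moments.* We have $m=(2+\kappa\nu)c$. On the slow arc, $\tau=\theta/\sqrt\kappa$ is uniform on $[-\sqrt{3/2},\sqrt{3/2}]$, and
$$m_1=2+\kappa(\nu-\tau^2)+O(\kappa^2),\qquad m_2=2\sqrt\kappa\,\tau+O(\kappa^{3/2}).$$
On this arc, $\nu$ has mean $0$ and variance $1$, $\tau^2$ has mean $1/2$ and variance $1/5$, and their covariance is $3/8$. The fast arc takes the fraction $(1+o(1))\,2\pi\kappa^2/(\sqrt6K)$ of the period, and there $(m_1-2)^2$ has mean $6+o(1)$. By parity $\Sigma=\mathrm{diag}(\Sigma_1,\Sigma_2)$. With $f_0:=-2\kappa\nu$ we obtain
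$$
\begin{aligned}
\Sigma_1&=\Big(\frac9{20}+\frac{4K_*}{5K}+o(1)\Big)\kappa^2=\Big(\frac5{4D_K}+o(1)\Big)\kappa^2,\\
\Sigma_2&=(2+o(1))\,\kappa,\qquad\langle m_1^\circ f_0\rangle=-\Big(\frac54+o(1)\Big)\kappa^2 .
\end{aligned} \tag{13}
$$

*Reduced dynamics.* Apply Lemma 2(iii) with $\beta=\min\{a,\kappa^3\omega_0\}$. If $\beta=a$, then $\chi=z$. Otherwise (12) gives $g/\beta\le\kappa^3$. By (5) and Lemma 3, there is $t_0$, independent of $z(0)$, such that whenever $t\ge t_0$ and $|\chi|\ge1$,
$$z=\chi+O(\kappa^3)|\chi|,\qquad\dot\chi=-g\big(\Sigma\chi-F_\beta[m^\circ f]+O(\kappa^3)|\chi|\big). \tag{14}$$

*A trapping region.* Fix $D_0\in(1+\epsilon_0,D_K)$ and define the truncated cone
$$\mathcal R=\{\chi:\ \chi_1\le-D_0,\ \ |\chi_2|\le\kappa^{1/4}|\chi_1|\}.$$
For $t\ge t_0$, every solution satisfies $|F_\beta[m^\circ f]|\le2\kappa F_\beta[|m^\circ|]=O(\kappa^{3/2})$. On the two lateral faces, (13) and (14) therefore give
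$$\frac d{dt}\big(|\chi_2|+\kappa^{1/4}\chi_1\big)=-g\,(2+o(1))\,\kappa^{5/4}|\chi_1|<0 .$$
So no solution leaves $\mathcal R$ through them after $t_0$.

While $\chi\in\mathcal R$, we have $|z|>1$, and the first component of $rc+z$ is at most $1+\kappa-(1-o(1))|\chi_1|<-\epsilon_0$. Hence $\hat x$ is outside the dead zone. On the slow arc, the second component of $rc+z$ is $O(\kappa^{1/4})|\chi_1|$, so $\sigma=-c+o(1)$ there.

Since $f-f_0=u^\top(\sigma+c)$, it follows that $|f-f_0|\le h$ for a fixed periodic $h$, equal to $o(\kappa)$ on the slow arc and to $2\kappa$ on the fast one. Thus $\langle h^2\rangle=o(\kappa^2)$, and $\langle|m_1^\circ|h\rangle=o(\kappa^2)$ by the Cauchy–Schwarz inequality.

By Lemma 3, there is then $t_1>t_0$, independent of $z(0)$, with the following property. If $t\ge t_1$ and $\chi\in\mathcal R$ on $[t_0,t]$, then $F_\beta[m_1^\circ f](t)=-(\frac54+o(1))\kappa^2$. If also $\chi_1(t)=-D_0$, then
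$$\dot\chi_1=\tfrac54\,g\kappa^2\big(D_0/D_K-1+o(1)\big)<0 .$$
Consequently, a solution that lies in $\mathcal R$ on $[t_0,t_1]$ remains there forever.

*Entering the region.* The signals $Q_a,Q_\beta$ do not depend on $z(0)$, and $\zeta_a,\zeta_\beta$ are bounded independently of it. Hence, on $[t_0,t_1]$, we have $\chi(t)=\Psi(t)z(0)+O(1)$, where $\Psi(t)$ is continuous, invertible and independent of $z(0)$. Take $z(0)$ within distance one of $-N\Psi(t_0)^{-1}\mathbf e_1$, with $N$ large. Then $\chi(t_0)$ is interior to $\mathcal R$, and $\chi$ is too large on $[t_0,t_1]$ to meet the bounded face $\chi_1=-D_0$. So $\chi\in\mathcal R$ for all $t\ge t_0$.

Finally, for fixed $\gamma$ and $a$, condition (12) holds for all small $\alpha$, so (P) fails. □

**Remark 2.** The example resists the natural remedies.

**(i)** If $\alpha,a\le\kappa^6\omega_0$, the failure occurs for every $\gamma$.

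**(ii)** Any fixed triple $(\alpha,a,\gamma)$ satisfies (12) once $\omega_0$ is large. A lower bound on the speed is therefore no protection.

**(iii)** If $K>32K_*/7$, we may take $\epsilon_0=1$. The trapped estimate then has $|\hat x|>\psi_m$. No redefinition of $\sigma$ on the disc $|\hat x|\le\psi_m$ that keeps $|\sigma|\le1$ can remove it.

### 4.2 An explicit condition for all gains

**Proposition 2.** Let $\epsilon\le(1-\kappa)/2$ and $a<\infty$, and put $\bar\rho=\rho\exp(2\pi\max\{\alpha,a\}/\omega_0)$. If
$$\bar\rho\,\Big(\frac{\kappa(3-\kappa)}{1-\kappa}\Big)^{5/2}<2^{5/4}, \tag{15}$$
then the observer converges globally on every motion in $\mathcal M(\kappa,\rho,\omega_0)$, for every $\gamma>0$.

**Proof.** *Step 1.* By (3), $|f|\le\mu|z|$ with $\mu=2\kappa/(1-\kappa)$. We first show that the following condition implies global convergence:
$$Q_a(t)\ge qI_2\quad\text{for all large }t,\quad\text{with some }q>\mu^2. \tag{16}$$
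Put $\varsigma=F_a[(f-\bar f)^2]$. The Cauchy–Schwarz inequality gives
$$(b^\top\zeta_a)^2\le(b^\top Q_ab)\,\varsigma\qquad\text{for all }b. \tag{17}$$
Choose $k\in(1,q/\mu^2)$ and let $V=|z|^2/g+k\varsigma/a+k\bar f^2/\alpha$. For large $t$,
$$\dot V\le-z^\top Q_az-(k-1)\varsigma+k(f^2-\bar f^2)\le-(q-k\mu^2)|z|^2-(k-1)\varsigma-k\bar f^2 .$$
Hence $V$ decays exponentially.

*Step 2.* Let $|b|=1$, $A=b^\top m$ and $\beta=\max\{\alpha,a\}$. We show that an asymptotic lower bound for $\mathrm{Var}^\beta_tA$ is also one for $b^\top Q_ab$. If $a\le\alpha$, this follows from Lemma 2(i) and the identity
$$Q_a=\tfrac a\alpha Q_\alpha+\big(1-\tfrac a\alpha\big)F_a[Q_\alpha].$$
If $a>\alpha$, put $A_\alpha=A-\langle A\rangle^\alpha_t$, $A_a=A-\langle A\rangle^a_t$ and $n=A_\alpha-A_a$. Then $n(0)=0$ and $\dot n=aA_a-\alpha A_\alpha$, so
$$(a-\alpha)(A_\alpha^2-A_a^2)=(p+a)[n^2]+\alpha n^2 .$$
Applying $F_a$ and using (6) gives $b^\top Q_ab\ge\mathrm{Var}^a_tA$.

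*Step 3.* We claim that a $\bar\rho$-spread angle has $\mathrm{Var}(2b^\top c)\ge q_0:=2\bar\rho^{-4/5}$. Let $P=2b^\top c-\langle2b^\top c\rangle$. By (7),
$$\int(q_0-P^2)_+\,d\theta\le\int_0^{\sqrt{q_0}}2h\,\pi\sqrt{2h}\,dh=\tfrac{4\sqrt2\pi}5\,q_0^{5/4}.$$
Therefore
$$
\begin{aligned}
\frac{\langle P^2\rangle-q_0}{\inf\varpi}&\ge\int(P^2-q_0)\,d\theta-(\bar\rho-1)\int(q_0-P^2)_+\,d\theta\\
&\ge4\pi\big(1-\bar\rho^{-4/5}\big)-\tfrac{4\pi}5\,2^{7/4}\big(1-\bar\rho^{-1}\big).
\end{aligned}
$$
This is nonnegative, because $1-\bar\rho^{-4/5}\ge\frac45(1-\bar\rho^{-1})$ and $2^{7/4}<4$.

As $t\to\infty$, the whole turns in $[0,t]$, counted backwards from $t$, carry a weight tending to one. Also $|A-2b^\top c|\le\kappa$. By Lemma 2(ii), $\liminf(\mathrm{Var}^\beta_tA)^{1/2}\ge\sqrt{q_0}-\kappa$, uniformly in $b$. Condition (15) says exactly that $\sqrt{q_0}-\kappa>\mu$, so (16) holds. □

### 4.3 Convergence up to the threshold

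**Proposition 3.** For each $K<K_*$ there is $\kappa_0>0$ such that the following holds whenever $\kappa,\epsilon\le\kappa_0$ and $\rho\le K\kappa^{-5/2}$.

**(i)** There is $\delta_0=\delta_0(K,\kappa)>0$ such that the observer converges globally on every motion in $\mathcal M(\kappa,\rho,\omega_0)$ if
$$\alpha\le a\le\infty,\qquad\alpha\le\delta_0\omega_0,\qquad\gamma\alpha\psi_m^2\le\delta_0 .$$
In particular, (P) holds.

**(ii)** For each periodic motion in $\mathcal M(\kappa,\rho,\omega_0)$ there is $\beta_0>0$ such that the observer converges globally for all $\alpha,a\le\beta_0$ and every $\gamma>0$.

**Proof.** Fix $K'\in(K,K_*)$, let $\eta$ be given by Lemma 4 for $K'$, and take $\kappa_0<\eta/2$. By (3), $|f|\le\frac52\kappa|z|\le|z|$.

**(i)** Here $C$ denotes absolute constants. Note that $g/\alpha\le\delta_0$.

*Step 1: the error varies slowly.* Choose $t_0$ after which $\bar m$, $Q_\alpha$ and $Q_a$ are bounded by $C$. For $t\ge t_0$ define
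$$M(t)=e^{-\alpha t/2}\max\Big\{M_0,\ \max_{t_0\le s\le t}e^{\alpha s/2}|z(s)|\Big\},$$
with $M_0$ so large that $M(t_0)$ exceeds $|z|,|\bar f|,|\zeta_\alpha|,|\zeta_a|$ at $t_0$. Then $|f(s)|\le e^{\alpha(t-s)/2}M(t)$ for $t_0\le s\le t$. A first-order filter of bandwidth at least $\alpha$ at most doubles a bound of this form. Hence
$$|\bar f|,\ |\zeta_\alpha|,\ |\zeta_a|\le CM,\qquad|\dot z|\le CgM. \tag{18}$$
If $|z|<M$ at all times, then $|z|\le M_0e^{-\alpha t/2}$ and we are done. Otherwise $|z|=M$ at some time $t_*$. For small $\delta_0$ we have $Cg<\alpha/2$, so $e^{\alpha t/2}|z|$ increases near any time at which $|z|=M$. The equality therefore persists, and (18) holds with $M=|z|$ for all $t\ge t_*$.

*Step 2: a radial inequality.* Fix a large $N$, and let $t\ge t_*+(N+1)/\alpha$. Write $z(t)=Db$ with $|b|=1$, and put $A=b^\top m$. If $2\pi\delta_0\le1$, there is an interval $[t',t]$ of whole turns with $N\le\alpha(t-t')\le N+1$.

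For $\delta_0$ small, depending on $N$, (18) gives $|z(s)-Db|\le\eta D$ on this interval. By Lemma 2(ii), $\theta$ is $K'\kappa^{-5/2}$-spread on it. So Lemma 4(a) applies to the weight conditioned on $[t',t]$.

The remaining past has weight at most $e^{-N}$. Its conditional means and covariances are $\bar m,\bar f,Q_\alpha,\zeta_\alpha$ evaluated at $t'$. Of these, $\bar m$ and $Q_\alpha$ are bounded by $C$, and $\bar f$ and $\zeta_\alpha$ by $CD$. The law of total covariance gives
$$\frac{z^\top(Q_\alpha z-\zeta_\alpha)}{|z|^2}=\mathrm{Cov}^\alpha_t(A,\,A-f/D)\ge\eta\kappa^{5/2}-Ce^{-N}\ge\tfrac12\eta\kappa^{5/2},$$
once $N=N(K,\kappa)$ is large enough.

*Step 3: conclusion.* Apply Lemma 2(iii) with $\beta=\alpha$. By (5) and (18), $|\chi-z|\le C\delta_0|z|$ and
$$\chi^\top\dot\chi\le-g\big(\tfrac12\eta\kappa^{5/2}-C\delta_0\big)|z|^2 .$$
For small $\delta_0$, both $\chi$ and $z$ decay exponentially.

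**(ii)** In this part, implied constants depend only on $K$. Rotate the frame so that $\Sigma=\mathrm{diag}(\Sigma_1,\Sigma_2)$, with $\Sigma_1\le\Sigma_2$ and $\langle m_1\rangle\ge0$. By Lemma 3, we may take $\beta_0$ so small that eventually $|Q_a-\Sigma|\le\kappa^3$. If $\Sigma_1>9\kappa^2$, then (16) holds and we are done. Assume therefore that $\Sigma_1\le9\kappa^2$.

*Step 1: the rotor dwells near $\theta=0$.* Over a period, $\theta$ is $\rho$-spread. Its density satisfies
$$\Sigma_1\ge\inf\varpi\int\big(|2\cos\theta-\langle m_1\rangle|-\kappa\big)_+^2\,d\theta\ge\inf\varpi,$$
so $\sup\varpi=O(\kappa^{-1/2})$. By Chebyshev's inequality, the set $\mathcal B=\{|2\cos\theta-\langle m_1\rangle|\le7\kappa\}$ has probability at least $3/4$. By (7) its length is $O(\sqrt\kappa)$. Hence $\sup\varpi\gtrsim\kappa^{-1/2}$ and $\inf\varpi\gtrsim\kappa^2$.

The upper bound on $\varpi$ also shows that $\mathcal B$ has length $\gtrsim\sqrt\kappa$. If $\Delta:=2-\langle m_1\rangle\ge14\kappa$, this length is $O(\kappa/\sqrt\Delta)$. So $\Delta=O(\kappa)$. On $\mathcal B$ we then have $m_2=2\theta+O(\kappa)$, while $\theta$ has density $O(\kappa^{-1/2})$. Altogether,
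$$\Sigma_1\gtrsim\kappa^2,\qquad\Sigma_2\gtrsim\kappa,\qquad\langle|c-\mathbf e_1|^2\rangle=O(\kappa). \tag{19}$$

*Step 2: the polarity becomes correct.* Eventually $Q_a\ge\frac12\Sigma_1I_2$, so $z$ has an ultimate bound independent of the tuning. Lemma 3 then gives
$$\dot z_j=-g\big(\Sigma_jz_j-F_a[m_j^\circ f]+\varepsilon_j\big),$$
where $\limsup_{t\to\infty}|\varepsilon_j|$ tends to zero with $\beta_0$, uniformly in $g$. From $|f|\le2\kappa$ we get, for small $\beta_0$ and large $t$, that $|z_j|\le3\kappa/\sqrt{\Sigma_j}=O(1)$.

Next, $m_1^\circ f\ge m_1^\circ f_*$, where $f_*=-|u|\,\mathrm{sgn}(m_1^\circ)-u^\top c$. The signal $f_*$ is periodic and has the form $u^\top(\sigma_*-c)$ with $|\sigma_*|\le1$. Lemma 4(b), with $b=-\mathbf e_1$ and $D=1-\eta$, gives $\langle m_1^\circ f_*\rangle>-(1-\eta)\Sigma_1$. For small $\beta_0$, it follows that $z_1>-(1-\eta)$ for all large $t$. Let $t_1$ be a time after which all these estimates hold.

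*Step 3: contraction.* Put $\|z\|_*=\max_j\sqrt{\Sigma_j}\,|z_j|$, and let $t\ge t_1$. If $|c-\mathbf e_1|\le\kappa^{1/4}$ and $\kappa_0$ is small, then $c^\top(rc+z)\ge\eta/2>\epsilon$. Bounding $|\sigma-c|$ by the tangent of the angle between $\sigma$ and $c$ gives
$$|f|\le\frac{2\kappa}\eta\big(|z_2|+\kappa^{1/4}|z_1|\big)=O(\kappa^{1/4})\|z\|_* .$$
By (19), the other instants form a fraction $O(\sqrt\kappa)$ of the period, and there $|f|=O(1)\|z\|_*$. Thus $|f|\le h\|z\|_*$ for a bounded periodic $h$ with $\langle h^2\rangle=O(\sqrt\kappa)$.

Let $\delta=\frac14\min\{\alpha,a,g\Sigma_1\}$ and $M=\max_{t_1\le t\le t_2}e^{\delta t}\|z(t)\|_*$. Below, "const" may depend on the solution but not on $t_2$. For $\beta\in\{\alpha,a\}$ and small $\beta_0$, Lemma 3 gives on $[t_1,t_2]$, after increasing $t_1$ if necessary,
$$e^{2\delta t}F_\beta[f^2]\le\text{const}+2M^2F_{\beta-2\delta}[h^2]\le\text{const}+O(\sqrt\kappa)M^2 .$$
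Since $\bar f^2\le F_\alpha[f^2]+\bar f(0)^2e^{-\alpha t}$, a bound of the same form holds for $e^{2\delta t}\varsigma$. By (17), the components of $\zeta_a$ satisfy $\zeta_{a,j}^2\le2\Sigma_j\varsigma$. Integrating
$$\dot z=-g\Sigma z+g\big(\zeta_a-(Q_a-\Sigma)z\big)$$
componentwise now yields $M\le\text{const}+O(\kappa^{1/4})M$. For small $\kappa_0$, $M$ is bounded independently of $t_2$, which is exponential convergence. □

**Remark 3.** Running a motion $k$ times faster has the same effect on (4) as dividing $\alpha$, $a$ and $g$ by $k$. Thus, for small $\kappa$ and $\epsilon$, all fixed tunings of (2) with $a<\infty$ have the same high-speed threshold. Below $K_*$, each converges on all sufficiently fast copies of any admissible periodic motion. Above $K_*$, each fails on all sufficiently fast copies of the motion in Proposition 1.

## 5 An Example at Constant Speed

For $\rho=1$ and $\kappa\le1/3$, Proposition 2 gives global convergence for all gains when the filters are slow and $\epsilon\le1/3$. We now show that this cannot be extended to the whole range $\kappa<1$ allowed in [10,12]. Write $c_\perp=\mathrm{col}(-\sin\theta,\cos\theta)$.

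**Proposition 4.** Consider the motion
$$\theta=\omega_0t,\qquad u=-\tfrac9{10}\,c-\tfrac3{10}\sin(2\theta)\,c_\perp ,$$
for which $|u|<0.95$, and let $\epsilon<1/10$. There is $\beta_0>0$ such that the following holds whenever $\alpha\le\beta_0$ and $\min\{a,g\}\le\beta_0$. With $\bar m$ and $Q_a$ in periodic steady state, the linearization of (4) at zero error has a real Floquet multiplier larger than one.

**Proof.** Here $r=1/10$, $m=\frac{11}{10}c+\frac3{10}\sin(2\theta)c_\perp$ and $\langle m\rangle=0$. The linearization replaces $f$ by $w^\top z$, with $w=-3\sin(2\theta)c_\perp$. Its state is $(z,\bar f,\zeta_a)$, where $\zeta_a$ is omitted if $a=\infty$. Direct integration gives
$$\Sigma=\tfrac1{400}\,\mathrm{diag}(185,317),\qquad W:=\langle m(m-w)^\top\rangle=\tfrac{11}{400}\,\mathrm{diag}(-5,67).$$

Let $T=2\pi/\omega_0$. We first exclude nonzero $T$-periodic solutions. Such a solution has $z\not\equiv0$, so we may normalize $\max|z|=1$. Then $U:=Q_az-\zeta_a$ is bounded by an absolute constant, and $\dot z=-gU=O(g)$. If $a\le\beta_0$ with $\beta_0$ small, then $Q_a\ge I_2/3$ by Lemma 3, and
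$$\dot U=-(aI_2+gQ_a)U+a\phi(\phi^\top z-f+\bar f)$$
gives $gU=O(a)$. In either case $z=z_0+O(\beta_0T)$ with $|z_0|=1$.

Moreover, $\phi=m+O(\alpha T)$, and $\bar f$ varies by $O(\alpha T)$. Averaging over a period gives
$$0=\langle U\rangle=Wz_0+O(\beta_0T),$$
which is impossible for small $\beta_0$. Hence the monodromy matrix $\Psi$ satisfies $\det(I-\Psi)\ne0$.

For fixed $\alpha$ and $a$, the admissible values of $g$ form an interval with left endpoint zero, so this determinant has constant sign on it. At $g=0$, the multiplier $1$ is double and semisimple, and the others lie in $(0,1)$. To first order in $g$, the double multiplier splits into the eigenvalues of $I_2-gT\,(W+O(\alpha T))$. Since $\det W<0$, exactly one of them exceeds $1$. Therefore $\det(I-\Psi)<0$ throughout the interval. As $\det(sI-\Psi)\to+\infty$ when $s\to\infty$, there is a real multiplier larger than one. □

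## 6 Conclusion

Persistent excitation and observability do not guarantee convergence of the observers in [10,12]. For small anisotropy, a small dead zone and a slow pre-filter, the tolerable speed ratio is asymptotically $(5\sqrt6\,\pi/2)\,\kappa^{-5/2}$. Replacing the gradient by Kreisselmeier's extension does not change this limit. The ratio is large when $\kappa$ is small, so the positive results support the use of these observers in steady operation of weakly salient machines. The failure concerns motions that alternate between creeping and fast turns.

Three questions remain open. For non-periodic motions and arbitrarily large gains we have the sharp exponent, but not the sharp constant. At constant speed with slow filters, the largest anisotropy that permits all gains is located only between $1/3$ and $0.95$. Finally, our counterexamples do not rule out a better limit when the speed range is fixed in advance and the filters are fast relative to it.
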